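# On the Reference Point of a Histogram: Converse $L_2$ Theory

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,\dots,X_k$ be a sample from a density $f$ on the real line. A histogram $H$ of the sample is determined by a cell width $h$ and a reference point $x_0$. On the cell $[x_0+jh,\,x_0+(j+1)h)$, its height is the fraction of the sample in that cell, divided by $h$. The only standing assumption is

$$f\in L_2. \tag{1.1}$$

Let $f_h$ equal, on each cell, the average of $f$ over that cell, and put $B(h,x_0)=\int(f_h-f)^2$. Integrals without limits run over the whole line. By Proposition (1.10) of Freedman and Diaconis (1981), the mean square error is

$$\delta^2=E\int(H-f)^2=\frac1{kh}-\frac1k\int f^2+\Big(1+\frac1k\Big)B(h,x_0). \tag{1.2}$$

So the errors at the best and worst reference points differ by $(1+1/k)\,\omega(h)$, where

$$\omega(h)=\max_{x_0}B(h,x_0)-\min_{x_0}B(h,x_0). \tag{1.3}$$

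Freedman and Diaconis studied the choice of $h$, under smoothness conditions which remove $x_0$ from the leading terms. This paper goes in the other direction. For which densities does the reference point not matter? If it matters only a little, must the density be smooth? Write $\hat f(\xi)=\int e^{-i\xi x}f(x)\,dx$, and let $\Delta_y^r$ be the $r$th forward difference with step $y$.

(1.4) **Theorem.** *Assume* (1.1), *and let $h_0>0$. Then $\omega(h)=0$ for all $h\le h_0$ if and only if $\hat f(\xi)=0$ for all $|\xi|\ge\pi/h_0$.*

This is the Nyquist condition of sampling theory. For the density $(1-\cos x)/\pi x^2$, the reference point is irrelevant at all widths up to $\pi$, and $\pi$ cannot be increased. For the normal density, or any density which vanishes on an interval, it matters at some arbitrarily small widths.

(1.5) **Theorem.** *Assume* (1.1), *and suppose $\omega(h)=O(h^a)$ as $h\to0$.*

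(a) *If $a>1/2$, then $f\in L_4$, and for each integer $r>(2a-1)/4$,*
$$\int(\Delta_y^rf)^4=O(y^{2a-1})\quad\text{as }y\downarrow0.$$

(b) *If $a>1$, then $f$ has a continuous version, and for each integer $r>(a-1)/2$,*
$$\sup|\Delta_y^rf|=O(y^{(a-1)/2})\quad\text{as }y\downarrow0.$$

*For no $a$ can the $O$ in either conclusion be replaced by $o$.*

(1.6) **Corollary.** *Assume* (1.1). *Then $\omega(h)=O(h^a)$ for every $a$ if and only if $f$ has an infinitely differentiable version with all derivatives in $L_2$.*

Suppose, for instance, that $f$ has bounded support and $\omega(h)=O(h^a)$ for some $a>5/2$. Then (1.5a) makes $f$ absolutely continuous with $f'\in L_2$. The cube-root law for the optimal width, Theorem (1.7) of Freedman and Diaconis, is then a consequence of insensitivity to the reference point.

Earlier work goes from smoothness to insensitivity. Section 2 of Freedman and Diaconis (1981) isolates the dependence of $B$ on $x_0$ by means of a Bernoulli polynomial. Scott (1992, Chap. 3), Simonoff (1995), and Simonoff and Udina (1997) discuss the effect of the reference point on accuracy and appearance. Scott (1985) averages it away. The closest work is by Blu and Unser (1999). For a large class of approximation schemes, they bound the effect of shifting the grid in terms of Sobolev norms, and show that it vanishes for band-limited functions. The "if" halves of (1.4) and (1.6) are thus essentially theirs. To my knowledge, the converse halves and Theorem (1.5) are new.

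The classical inverse theorems for step functions (DeVore and Lorentz, 1993, Chap. 12) infer smoothness from the size of $B$ itself. They see at most one derivative, because $B$ is of order $h^2$ however smooth the density is. By contrast, the oscillation of $B$ detects every order of smoothness.

The difficulty is that $B$ is quadratic in $f$, so the contributions of different cells, or different frequencies, might cancel. Here is the idea for ruling this out. When $\omega$ is small at all small widths, the product $\hat f(\xi)\hat f(\eta)$ turns out to be roughly a weighted sum of the products at the "aliases"
$$(\xi+jt,\ \eta-jt),\qquad t=\xi+\eta,\quad j\neq0.$$
These lie further from the origin, which suggests a maximum principle. However, the weights add up to exactly 1. This borderline is real: a point mass falls in a single cell wherever the edges are, and its transform does not decay. So the relation has to be made precise without losing a constant factor.

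That is done in Sect. 2. Section 3 has examples. Gamma densities show that (1.5) is sharp. Two further examples show that the widths $1/N$ are not enough, and that the converses fail in the plane. The theorems are proved in Sect. 4.

## 2. The Aliasing Terms

In this section $C$ denotes an absolute constant, which may change from line to line. For real $h$, put
$$D_h(x)=\int_x^{x+h}f,\qquad K(h,t)=\int e^{-itx}D_h(x)^2\,dx,\qquad G(\xi)=\hat f(\xi)/i\xi .$$
Since $D_{-h}(x)=-D_h(x-h)$, the modulus of $K$ is even in $h$.

(2.1) **Lemma.** (a) *If $ht$ is a nonzero multiple of $2\pi$, then*
$$K(h,t)=\frac1\pi\int G(\xi)G(t-\xi)(1-\cos h\xi)\,d\xi,$$
*and the integrand has modulus at most $\frac12h^2|\hat f(\xi)\hat f(t-\xi)|$.*

(b) *For $h>0$,*
$$\Big(\sum_{m\ne0}|K(h,2\pi m/h)|^2\Big)^{1/2}\le h^2\omega(h)\le2\sum_{m\neq0}|K(h,2\pi m/h)|.$$

*Proof. Claim* (a). The transform of $D_h$ is $G(\xi)(e^{ih\xi}-1)$, and
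$$(e^{ih\xi}-1)(e^{ih(t-\xi)}-1)=2(1-\cos h\xi).$$

*Claim* (b). The function
$$B(h,x_0)=\int f^2-\frac1h\sum_nD_h(x_0+nh)^2$$
is continuous in $x_0$, with period $h$. For $m\ne0$, its $m$th Fourier coefficient is $-h^{-2}K(h,2\pi m/h)$. Use Parseval's identity for the first inequality, and sum the Fourier series for the second. □

The direct results follow at once, and are included for completeness.

(2.2) **Proposition.** (a) *If $\hat f(\xi)=0$ for $|\xi|\ge\pi/h_0$, then $\omega(h)=0$ for $h\le h_0$.*

(b) *If $r\ge1$ and $\int|\xi|^{2r}|\hat f|^2<\infty$, then $\omega(h)=O(h^{r+1})$.*

*Proof.* Let $t=2\pi m/h$ and $\eta=t-\xi$. One of $|\xi|,|\eta|$ is at least $|t|/2$, which gives (a). For (b), the integrand in (2.1a) is symmetric in $\xi$ and $\eta$, and $1-\cos h\eta\le\frac12h^2\eta^2$. So
$$|K(h,t)|\le\frac{h^2}\pi\int_{|\xi|\ge|t|/2}|\xi^{-1}\hat f(\xi)|\,|\eta\hat f(\eta)|\,d\xi=O(h^2|t|^{-r-1})$$
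by the Cauchy–Schwarz inequality. Sum over $m$. □

For (1.4), it will be necessary to leave the real axis. Fix $s\ge0$, and put
$$G_s(\xi)=e^{s\xi}G(\xi),\qquad K_s(h,t)=e^{st}K(h,t).$$
The formula in (2.1a) holds for $G_s$ and $K_s$ too. Only $s=0$ is needed for (1.5).

A *window of size $w$* is a real, even, infinitely differentiable function $\chi$ which vanishes off $[-w,w]$ and has integral 1. Fix one, and let
$$\varphi=\hat\chi,\qquad\kappa(h)=\int\varphi(x)^2\varphi(x+h)^2\,dx .$$
The effect of the reference point will enter through the quantity $R\geq 0$ defined by

$$R^2=\int_{|t|>w}\ \sum_{m\ne0}\kappa(h_m)\,|K_s(h_m,t)|^2\,\frac{dt}{|t|},\qquad h_m=2\pi m/t. \tag{2.3}$$

Let $\beta_\tau(v)=\chi(\tau+v)\chi(\tau-v)$; this vanishes unless $|\tau|+|v|\le w$. For $|\xi|,|\eta|>w$, define
$$W(x,\xi)=\int\chi(v)G_s(\xi+v)e^{ivx}\,dv,\qquad Q(\xi,\eta)=\int|W(x,\xi)W(x,\eta)|^2\,dx,$$
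$$S_\tau(\xi,\eta)=\int\beta_\tau(v)G_s(\xi+v)G_s(\eta-v)\,dv,\qquad T(\xi,\eta)=\Big(4\pi\int|S_\tau(\xi,\eta)|^2\,d\tau\Big)^{1/2}.$$
The substitution $v_1=\tau+v$, $v_2=\tau-v$ shows that
$$W(x,\xi)W(x,\eta)=2\int e^{2i\tau x}S_\tau(\xi+\tau,\eta+\tau)\,d\tau$$
for $|\xi|,|\eta|>2w$. By Plancherel's theorem,

$$Q(\xi,\eta)=4\pi\int_{-w}^w|S_\tau(\xi+\tau,\eta+\tau)|^2\,d\tau. \tag{2.4}$$

In the same way, $\varphi(x-\frac12h)\varphi(x+\frac12h)=2\int e^{2i\tau x}\hat\beta_\tau(h)\,d\tau$, so

$$\kappa(h)=4\pi\int|\hat\beta_\tau(h)|^2\,d\tau. \tag{2.5}$$

Thus $Q$ and $T^2$ differ only by shifts of size at most $w$. The first has a product structure, and the second satisfies the aliasing relation.

(2.6) **Lemma.** *Consider the region where $\xi\eta>0$ and $|\xi|,|\eta|>w$. Put $t=\xi+\eta$, $\xi_j=\xi+jt$ and $\eta_j=\eta-jt$. Then*
$$T(\xi,\eta)\le\sum_{j\ne0}T(\xi_j,\eta_j)+\rho(\xi,\eta),$$
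*where the integral of $\rho^2$ over the region is at most $\pi^2R^2$.*

*Proof.* Fix $\tau$. By Poisson summation,
$$\Pi(\zeta)=\sum_j\beta_\tau(\zeta-\xi_j)=\frac1{|t|}\sum_m\hat\beta_\tau(h_m)e^{ih_m(\zeta-\xi)}.$$
Every $|\xi_j|$ exceeds $w$. So $\Pi$ vanishes near 0, and by periodicity near $t$. Away from these two points $G_s(\zeta)G_s(t-\zeta)$ is integrable, and
$$\sum_jS_\tau(\xi_j,\eta_j)=\int\Pi(\zeta)\,G_s(\zeta)G_s(t-\zeta)\,d\zeta .$$
By the symmetry $\zeta\to t-\zeta$, the factor $\Pi(\zeta)$ may be replaced by
$$\tfrac12[\Pi(\zeta)+\Pi(-\zeta)]-\Pi(0)=\frac1{|t|}\sum_{m\ne0}\hat\beta_\tau(h_m)e^{-ih_m\xi}(\cos h_m\zeta-1).$$
Since $\sum h_m^2|\hat\beta_\tau(h_m)|<\infty$, the bound in (2.1a) permits integration term by term:
$$\sum_jS_\tau(\xi_j,\eta_j)=-\frac\pi{|t|}\sum_{m\ne0}\hat\beta_\tau(h_m)e^{-ih_m\xi}K_s(h_m,t).$$
Let $\rho$ be the norm of the right side in $L_2(4\pi\,d\tau)$. The displayed inequality of the lemma is now Minkowski's inequality. To bound $\iint\rho^2$, fix $t$ and use Parseval's identity as $\xi$ runs between 0 and $t$. Then use (2.5) and integrate in $t$. □

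For $\Lambda>w$, put $e_\pm(x,\Lambda)=\int_\Lambda^\infty\xi\,|W(x,\pm\xi)|^2\,d\xi$. Define the nonincreasing function $A\ge0$ by

$$A(\Lambda)^2=\int[e_+(x,\Lambda)^2+e_-(x,\Lambda)^2]\,dx=\iint_{\xi\eta>0,\ |\xi|,|\eta|>\Lambda}|\xi\eta|\,Q. \tag{2.7}$$

(2.8) **Lemma.** *Let $0.9\le\theta<1$ and $L\ge3$. Put $\Lambda_0=2w/(1-\theta)$. Suppose $\Lambda\ge\Lambda_0$, write $\Lambda'=\theta^2\Lambda$, and suppose $A(\Lambda')<\infty$. Then*
$$A(\Lambda)\le\theta^{-2}\big[2A(\Lambda')A(3\Lambda')-\iota A(3\Lambda')^2\big]^{1/2}+\big[2A(\Lambda')A(L\Lambda')\big]^{1/2}+7L\Lambda R$$
*with $\iota=0$. If $s=0$, the same holds with $\iota=1$.*

*Proof.* In the double integral (2.7), the part where $|\xi|$ or $|\eta|$ exceeds $L\Lambda$ is at most $2A(\Lambda)A(L\Lambda)$, by the Cauchy–Schwarz inequality in $x$. This accounts for the second term.

Let $E_0$ be the rest of the region of integration, and let
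$$E_1=\{\xi\eta>0,\ \ \theta\Lambda<|\xi|,|\eta|<2L\Lambda\},$$
$$E_2=\{\xi\eta<0,\ \ \min(|\xi|,|\eta|)>\theta\Lambda,\ \ \max(|\xi|,|\eta|)>3\theta\Lambda\}.$$
Define $E_3$ like $E_2$, with $\theta^2$ for $\theta$. Moving a number of modulus at least $\Lambda/2$ by at most $w$ multiplies it by a factor between $\theta$ and $1/\theta$. So (2.4) gives

$$\iint_{E_0}|\xi\eta|\,Q\le\theta^{-2}\iint_{E_1}|\xi\eta|\,T^2,\qquad\iint_{E_2}|\xi\eta|\,T^2\le\theta^{-2}\iint_{E_3}|\xi\eta|\,Q. \tag{2.9}$$

Next take $(\xi,\eta)\in E_1$. Since $\xi_j+\eta_j=t$ and $\eta_j=-\xi_{j-1}$,
$$\frac1{\xi_j\eta_j}=\frac1t\Big(\frac1{\xi_j}-\frac1{\xi_{j-1}}\Big).$$
These terms sum to 0, and only the one with $j=0$ is positive. Hence
$$\sum_{j\ne0}\frac{\xi\eta}{|\xi_j\eta_j|}=1.$$
By the Cauchy–Schwarz inequality,
$$\xi\eta\,\Big[\sum_{j\ne0}T(\xi_j,\eta_j)\Big]^2\le\sum_{j\ne0}|\xi_j\eta_j|\,T(\xi_j,\eta_j)^2 .$$
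For $j\ne0$, the map $(\xi,\eta)\to(\xi_j,\eta_j)$ preserves area and carries $E_1$ into $E_2$. The images are disjoint, because $j<\xi_j/(\xi_j+\eta_j)<j+1$. So (2.6) yields

$$\Big(\iint_{E_1}|\xi\eta|\,T^2\Big)^{1/2}\le\Big(\iint_{E_2}|\xi\eta|\,T^2\Big)^{1/2}+2\pi L\Lambda R. \tag{2.10}$$

Finally, with $x$ suppressed,
$$\iint_{E_3}|\xi\eta|\,Q=2\int\big[e_+(\Lambda')e_-(3\Lambda')+e_-(\Lambda')e_+(3\Lambda')-e_+(3\Lambda')e_-(3\Lambda')\big]\,dx.$$
The first two products contribute at most $2A(\Lambda')A(3\Lambda')$, and the third may be dropped. If $s=0$, then $W(x,-\xi)$ is the complex conjugate of $W(x,\xi)$. In that case $e_+=e_-$, and the third product contributes exactly $-A(3\Lambda')^2$. Combine this with (2.9) and (2.10). □

The maximum principle comes next. It will be used in two cases:

(2.11) either $\gamma=1$ and $s$ is arbitrary, or $\gamma=\frac12$ and $s=0$.

(2.12) **Lemma.** *There is an absolute constant $\theta$, with $1-\theta$ a power of 2, for which the following holds. Assume* (2.11), *and define $\Lambda_0$ as in* (2.8). *Suppose $U<\infty$ and $A(\Lambda)\le U(\Lambda_0/\Lambda)^\gamma$ for all $\Lambda\ge\Lambda_0/2$. Then for all $p\ge0$,*
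$$A(2\Lambda_0)\le2(3/4)^pU+C\,400^p\Lambda_0R.$$

*Proof.* Take $\iota=0$ in the first case of (2.11), and $\iota=1$ in the second. Let $\nu=\gamma-\frac14$, and put
$$\mu(\Lambda)=(\Lambda_0/\Lambda)^\nu(1+\Lambda_0/\Lambda)^p,\qquad M=\sup_{\Lambda\ge\Lambda_0/2}A(\Lambda)/\mu(\Lambda)<\infty.$$

Fix $\Lambda\ge\Lambda_0$, and let $z=\mu(3\Lambda')/\mu(\Lambda')$. Then $0<z\le3^{-\nu}$. The logarithmic slope
$$-\frac{d\log\mu}{d\log\Lambda}=\nu+\frac{p\Lambda_0}{\Lambda+\Lambda_0}$$
varies by at most a factor of 3 on $[\Lambda',3\Lambda']$. Hence
$$\mu(\Lambda')\le z^{-\varepsilon}\mu(\Lambda),\qquad\text{where }\varepsilon=6\log(1/\theta)/\log3.$$
Also, $\mu(L\Lambda')/\mu(\Lambda')\le\min(z,L^{-\nu})\le z^{1/2}L^{-\nu/2}$.

The expression $2xy-\iota y^2$ is nondecreasing in both variables on $0\le y\le x$. So $A$ may be replaced by $M\mu$ on the right side of (2.8). The first two terms there are then at most $M\mu(\Lambda)$ times

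$$z^{-\varepsilon}\big\{\theta^{-2}(2z-\iota z^2)^{1/2}+2^{1/2}z^{1/4}L^{-\nu/4}\big\}. \tag{2.13}$$

As $\theta\to1$ and $L\to\infty$, this tends to $(2z-\iota z^2)^{1/2}$, uniformly for $0<z\le3^{-\nu}$. The limit has maximum less than 1. In the first case this is because $2\cdot3^{-3/4}<1$, and in the second because $2z-z^2=1-(1-z)^2$. Fix $\theta$, $L$ and $q<1$ so that (2.13) is at most $q$ in both cases. These choices do not depend on $p$.

If $\Lambda_0/2\le\Lambda\le\Lambda_0$, or if $\Lambda\ge16^p\Lambda_0$, the hypothesis gives $A/\mu\le2^{1-p}U$. In between, $1/\mu\le16^p$, and (2.8) gives
$$A/\mu\le qM+7L\,256^p\Lambda_0R.$$
Therefore $M\le2^{1-p}U+C\,256^p\Lambda_0R$. Multiply by $\mu(2\Lambda_0)\le(3/2)^p$. □

It remains to compare $A$ with ordinary norms. Recall the inequalities of Bernstein and Nikol'skii (Nikol'skii, 1975, Chap. 3). If $\psi\in L_p$ has transform supported in $[-r,r]$, then $\psi$ is entire, and for $1\le p\le q\le\infty$,

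$$\|\psi'\|_p\le r\|\psi\|_p,\qquad\|\psi(\cdot+iy)\|_p\le e^{r|y|}\|\psi\|_p,\qquad\|\psi\|_q\le Cr^{1/p-1/q}\|\psi\|_p. \tag{2.14}$$

From now on, $\lambda$ and $\lambda'$ run through the integer powers of 2. Fix a smooth, even $\sigma$, vanishing outside $\frac12\le|\xi|\le2$, with $\sum_\lambda\sigma(\xi/\lambda)=1$ for $\xi\ne0$. Let $P_\lambda$ multiply transforms by $\sigma(\xi/\lambda)$. These operators are uniformly bounded on every $L_p$.

Suppose that $e^{s\xi}\hat f(\xi)$ is the transform, in the sense of distributions, of a function $g$ in $L_2$ or $L_4$. If $s=0$, then $g=f$. Put
$$u(\lambda)=\|P_\lambda g\|_4^2 .$$

(2.15) **Lemma.** (a) *If $\Lambda\ge2w$, then $A(\Lambda)\le C\|\varphi\|_2^2\sum_{\lambda\ge\Lambda/4}u(\lambda)/\lambda$.*

(b) *If $\lambda\ge8w$, then $u(\lambda)\le C\lambda^2A(\lambda/4)$.*

*Proof.* Let $F_\lambda$ have transform $\sigma(\xi/\lambda)G_s(\xi)$. Each of $\lambda F_\lambda$ and $P_\lambda g$ is obtained from the other by convolution with a kernel whose $L_1$ norm does not depend on $\lambda$. So their $L_4$ norms are comparable.

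*Claim* (a). Write $W=\sum_\lambda W_\lambda$, where
$$W_\lambda(x,\xi)=\int\chi(v)\hat F_\lambda(\xi+v)e^{ivx}\,dv=\int e^{-i\xi y}\varphi(x-y)F_\lambda(y)\,dy.$$
For $|\xi|\ge2w$, only terms with $|\xi|/4\le\lambda\le3|\xi|$ occur, and there are at most four of them. By Plancherel's theorem in $\xi$,
$$e_+(\cdot,\Lambda)+e_-(\cdot,\Lambda)\le C\sum_{\lambda\ge\Lambda/4}\lambda\,\varphi^2*|F_\lambda|^2 .$$
Take $L_2$ norms and use Young's inequality.

*Claim* (b). Let $J=\{\lambda/4\le|\xi|\le3\lambda\}$, and put
$$Y(x)=\int_Je^{i\xi x}W(x,\xi)\,d\xi=\int(1_J*\chi)(\zeta)\,G_s(\zeta)e^{i\zeta x}\,d\zeta.$$
Since $1_J*\chi=1$ on the support of $\sigma(\cdot/\lambda)$, it follows that $P_\lambda Y=2\pi F_\lambda$. By the Cauchy–Schwarz inequality, $|Y|^2\le C[e_+(\cdot,\lambda/4)+e_-(\cdot,\lambda/4)]$. So $\|F_\lambda\|_4^2\le CA(\lambda/4)$. □

Here is the estimate on which both converse theorems rest. Let $b=16/(1-\theta)$, an absolute constant and a power of 2.

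(2.16) **Theorem.** *Assume* (2.11), *and let $g$ be as above. Fix $\lambda$, and take any window of size $w=\lambda/b$. Let*
$$Z=\sup_{\lambda'\ge\lambda/64}(\lambda/\lambda')^{1-\gamma}u(\lambda').$$
*Then for all $p\ge0$,*
$$u(\lambda)\le C(3/4)^p\lambda\|\varphi\|_2^2\,Z+C\,400^p\lambda^3R.$$

*Proof.* Suppose $Z<\infty$. Here $\Lambda_0=\lambda/8$. By (2.15a), the hypothesis of (2.12) holds with $U=C\|\varphi\|_2^2Z/\lambda$. That lemma bounds $A(\lambda/4)$. Now use (2.15b). □

## 3. Examples

The first example proves the last sentence of (1.5). It has the same type of singularity as the beta densities in Sect. 3 of Freedman and Diaconis (1981).

(3.1) *Example.* Let $\alpha>-1/4$. Let $f(x)=x^\alpha e^{-x}/\Gamma(\alpha+1)$ for $x>0$, and $f(x)=0$ otherwise. Then $\omega(h)=O(h^a)$ with $a=2\alpha+1$. However, there is a $c>0$ such that for all $r\ge1$ and small $y>0$,
$$\int(\Delta_y^rf)^4\ge cy^{2a-1},\qquad\sup|\Delta_y^rf|\ge cy^{(a-1)/2}.$$

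*Proof.* For $-ry<x<-(r-1)y$, the difference $\Delta_y^rf(x)$ reduces to $f(x+ry)$. This gives both lower bounds.

Next, $\hat f(\xi)=(1+i\xi)^{-\alpha-1}$. Let $t=2\pi m/h$ with $m\ge1$. The integrand in (2.1a) is holomorphic off two vertical rays, one going up from $i$ and one going down from $t-i$. Move the path of integration so that it follows $\operatorname{Im}\xi=-1/h$ as far as $\operatorname{Re}\xi=t/2$, rises vertically, and continues along $\operatorname{Im}\xi=1/h$. On this path $\cos h\xi$ is bounded.

On the first piece, the integrand is $O(|\xi|^{-\alpha-2}t^{-\alpha-2})$, so the integral is $O(h^{\alpha+1}t^{-\alpha-2})$. The third piece is symmetric. The vertical piece contributes $O(h^{-1}t^{-2\alpha-4})$, which is no larger. Thus
$$|K(h,\pm t)|=O(h^{2\alpha+3}m^{-\alpha-2}),$$
uniformly in $m$. Use (2.1b). □

(3.2) *Example.* There is a bounded continuous density with $\omega(1/N)=0$ for every positive integer $N$, although $\int|\xi|^\varepsilon|\hat f|^2=\infty$ for every $\varepsilon>0$.

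*Construction.* Let $f_0$ be the density proportional to
$$\frac{\sin^2(x/2)}{x^2}+\frac{\cos^2(x/2)}{(x-\pi)^2}.$$
Its transform vanishes off $[-1,1]$, and $(1+x^2)f_0(x)$ is bounded away from 0. Choose disjoint closed intervals $I_1,I_2,\dots$ of positive length in $(1,\pi)$. Let $g_j\ne0$ have a smooth transform supported in $I_j$, and scale it so that $|g_j|\le2^{-j}f_0$. For positive integers $n_j$,
$$f(x)=f_0(x)+\sum_j\operatorname{Re}\,[e^{2\pi in_jx}g_j(x)]$$
is a bounded continuous density.

Its transform vanishes off the union of $[-1,1]$ and the intervals $\pm(2\pi n_j+I_j)$. This set is symmetric, and no two of its points are congruent modulo $2\pi$. So $\hat f(\xi)\hat f(t-\xi)=0$ whenever $t$ is a nonzero multiple of $2\pi$, and $\omega(1/N)=0$ by (2.1). To make the integrals diverge, choose $n_j\ge\|g_j\|_2^{-2j}$. □

(3.3) *Example.* In the plane, use square cells of side $h$, parallel to the axes. There is a bounded continuous density for which the reference point is irrelevant at every $h\le1$, although $\int|\xi|^\varepsilon|\hat f|^2=\infty$ for every $\varepsilon>0$.

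*Construction.* With the notation of (3.2), let
$$f(x,y)=f_0(x)\Big\{f_0(y)+\sum_j\operatorname{Re}\,[e^{2\pi in_jx}g_j(y)]\Big\}.$$
The transform vanishes off the union of $[-1,1]^2$ and the rectangles $\pm([2\pi n_j-1,2\pi n_j+1]\times I_j)$. As in (2.1), the Fourier coefficient of $B$ with index $(m_1,m_2)$ is zero unless two points of this set differ by $2\pi(m_1,m_2)/h$.

Second coordinates differ by less than $2\pi$, which forces $m_2=0$. The two points then lie in the same rectangle, which forces $m_1=0$. The integrals diverge as before. □

## 4. The Converse Theorems

Fix a nonnegative window $\chi_0$ of size 1, with corresponding functions $\varphi_0$ and $\kappa_0$. Theorem (1.5) comes first, because it is used in the proof of (1.4).

*Proof of Theorem* (1.5). Constants may now depend on $f$ and $a$. Since $\omega\le\int f^2$, the bound $\omega(h)\le Ch^a$ holds for all $h>0$.

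Use (2.16) with $s=0$, $\gamma=\frac12$ and $\chi(v)=\chi_0(v/w)/w$. Then $\lambda\|\varphi\|_2^2$ is constant, and $\kappa(h)=\kappa_0(wh)/w$. In the $m$th term of (2.3), substitute $h=2\pi m/t$. By (2.1b) and the rapid decay of $\kappa_0$,
$$R^2\le2\int_0^\infty\kappa(h)\,h^3\omega(h)^2\,dh\le C\lambda^{-2a-5}.$$

Let $V(\lambda)=\sup_{\lambda'\ge\lambda}u(\lambda')/\sqrt{\lambda'}$. This is bounded, by (1.1) and the last inequality of (2.14). Now (2.16) reads
$$u(\lambda)/\sqrt\lambda\le C(3/4)^pV(\lambda/64)+C\,400^p\lambda^{-a}.$$
The right side is nonincreasing in $\lambda$, so the left side may be replaced by $V(\lambda)$. Fix $p$ so large that $C(3/4)^p\le\frac12\,64^{-a}$. Then
$$\lambda^aV(\lambda)\le\tfrac12(\lambda/64)^aV(\lambda/64)+C.$$
Since $\lambda^aV(\lambda)$ is bounded for $\lambda\le1$, it is bounded for all $\lambda$. This and (2.14) give

$$\|P_\lambda f\|_4\le C\lambda^{-(2a-1)/4},\qquad\|P_\lambda f\|_\infty\le C\lambda^{-(a-1)/2}. \tag{4.1}$$

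For $\lambda\le1$, both norms are also $O(\lambda^{1/4})$. So $f=\sum P_\lambda f$ converges in $L_4$ if $a>1/2$, and uniformly if $a>1$. By (2.14),
$$\|\Delta_y^rP_\lambda f\|_q\le C\min\{1,(\lambda y)^r\}\,\|P_\lambda f\|_q.$$
Sum over $\lambda$, with $q=4$ for (a) and $q=\infty$ for (b). Sharpness was shown in (3.1). □

*Proof of Corollary* (1.6). One direction is (2.2b). For the other, Hölder's inequality gives
$$\|P_\lambda f\|_2\le\|P_\lambda f\|_1^{1/3}\|P_\lambda f\|_4^{2/3}.$$
The first factor is bounded. By (4.1), the second decreases faster than any power of $\lambda$. □

The proof of (1.4) has three steps. The first gives exponential decay of the $P_\lambda f$. The second shows that $\hat f$ has bounded support, and the third locates the end of the support. A familiar fact is needed twice.

(4.2) **Lemma.** *Let $\psi$ be locally integrable. Suppose that, along a sequence $s\to\infty$, the function $e^{s\xi}\psi(\xi)$ is the transform of some $g_s$ with $\|g_s\|_4=O(e^{rs})$. Then $\psi=0$ a.e. on $(r,\infty)$.*

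*Proof.* Let $\zeta$ be smooth, with compact support in $[r+\varepsilon,\infty)$. Then $\int\psi\zeta$ is the integral of $g_s$ against the transform of $e^{-s\xi}\zeta(\xi)$. Two integrations by parts bound that transform by a constant times $(1+s)^2e^{-(r+\varepsilon)s}/(1+x^2)$. Use Hölder's inequality and let $s\to\infty$. □

From here on, assume

(4.3) $\omega(h)=0$ for $0<h\le h_0$.

Then $f\in L_4$, by (1.5). The positive constants $c$ and $C$ will depend only on $h_0$; it is essential that they do not depend on $s$.

Call $s>0$ *good* if $f$ extends holomorphically to an open strip containing $|\operatorname{Im}z|\le s$, with bounded $L_4$ norms on horizontal lines. Call 0 good as well. For good $s$, put $f^s(x)=f(x-is)$.

The next proof uses convolution powers whose order grows with the frequency. This is a standard device for detecting analyticity; see Hörmander (1983, Sect. 8.4).

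(4.4) **Lemma.** *Assume* (4.3). *If $s$ is good, then $\|P_\lambda f^s\|_4\le Ce^{-c\lambda}\|f^s\|_4$ for all $\lambda\ge1$.*

*Proof.* Write $g=f^s$. By Cauchy's theorem, moving from the real axis to the line $\operatorname{Im}z=-s$ multiplies transforms by $e^{s\xi}$. This applies to $f$, to $D_h^2$, and to $\partial_hD_h^2=2D_hf(\cdot+h)$. On that line, $D_h$ has $L_4$ norm at most $|h|\,\|g\|_4$. So Plancherel's theorem gives

$$\int\big(|K_s(h,t)|^2+|\partial_hK_s(h,t)|^2\big)\,dt\le2\pi(h^4+4h^2)\|g\|_4^4. \tag{4.5}$$

It is enough to treat $\lambda=bN$ with $N\ge8$. Let $\chi$ be the $N$-fold convolution of $\chi_0$, so $w=N$ and $\varphi=\varphi_0^N$. The function $|\varphi_0|$ is at most 1, decreases rapidly, and is bounded away from 1 on $|x|\ge h_0/2$. One of $|x|$ and $|x+h|$ is at least $|h|/2$. Hence
$$\kappa(h)\le Ce^{-cN}(1+|h|)^{-6}\quad\text{for }|h|\ge h_0.$$

The terms of (2.3) with $|h_m|\le h_0$ vanish, by (4.3) and (2.1b). For $|t|>N$, the $h_m$ have spacing $d=2\pi/|t|<1$, and
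$$d\,|K_s(h_m,t)|^2\le2\int_{h_m}^{h_m+d}\big(|K_s(h,t)|^2+|\partial_hK_s(h,t)|^2\big)\,dh.$$
Multiply by $\kappa(h_m)$, sum over the remaining $m$, and integrate in $t$ using (4.5):
$$R^2\le Ce^{-cN}\|g\|_4^4\int(1+|h|)^{-6}(h^4+4h^2)\,dh\le Ce^{-cN}\|g\|_4^4.$$

Now apply (2.16) with $\gamma=1$. Here $Z\le C\|g\|_4^2$ and $\|\varphi\|_2\le\|\varphi_0\|_2$, so
$$\|P_\lambda g\|_4^2\le C\big[\lambda(3/4)^p+400^p\lambda^3e^{-cN/2}\big]\|g\|_4^2.$$
Take $p$ to be a small multiple of $N$. □

(4.6) **Lemma.** *Assume* (4.3). *Then $\hat f$ has bounded support.*

*Proof.* Let $s$ be good, and take $c$ from (4.4). Write $f^s=g_0+\sum_{\lambda\ge2}P_\lambda f^s$. Then $g_0$ has transform supported in $[-2,2]$, and $\|g_0\|_4\le C\|f^s\|_4$.

By (2.14) and (4.4), the series extends $f^s$ holomorphically to $|\operatorname{Im}z|<c/4$, with $L_4$ norm at most $C\|f^s\|_4$ on each horizontal line. This continues $f$ downward. Since $f$ is real, reflection continues it upward. Thus $s+c/5$ is good, and
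$$\|f^{s+c/5}\|_4\le C\|f^s\|_4.$$
By induction, every positive multiple $s$ of $c/5$ is good, and $\|f^s\|_4\le e^{Cs}\|f\|_4$. By (4.2), $\hat f$ vanishes on a right half-line. Finally, $|\hat f|$ is even. □

The last step is a weighted form of Titchmarsh's convolution theorem for two equal factors. The idea of tilting and passing to fourth powers comes from the unweighted case; compare Hörmander (1983, Sect. 4.3).

*Proof of Theorem* (1.4). Sufficiency is (2.2a). For necessity, assume (4.3). Let $\Omega$ be the largest point in the support of $\hat f$, and suppose by way of contradiction that $\Omega>\pi/h_0$. Near $(\Omega,\Omega)$ there is a convergent expansion
$$\sin^2\frac{\pi\xi}{\xi+\eta}=\sum_{j,n\ge0}c_{jn}(\xi-\Omega)^j(\eta-\Omega)^n,\qquad c_{00}=1.$$
Choose $\varepsilon>0$ so small that $\Omega-\varepsilon>\pi/h_0$, the expansion is valid on $[\Omega-\varepsilon,\Omega]^2$, and
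$$\sum_{j+n\ge1}|c_{jn}|\,\varepsilon^{j+n}\le\tfrac12.$$

Let $\psi$ equal $G$ on $[\Omega-\varepsilon,\Omega]$ and 0 elsewhere. Put
$$\Psi(t)=\int\psi(\xi)\psi(t-\xi)\sin^2(\pi\xi/t)\,d\xi.$$
This function is bounded, and vanishes off $[2\Omega-2\varepsilon,2\Omega]$. If $t>2\Omega-\varepsilon$, then $G(\xi)G(t-\xi)=0$ unless both arguments lie in $[\Omega-\varepsilon,\Omega]$. For such $t$, by (2.1) and (4.3),
$$\Psi(t)=\tfrac12\pi K(2\pi/t,t)=0.$$
Consequently,

$$\|e^{st}\Psi(t)\|_2=O(e^{(2\Omega-\varepsilon)s})\quad\text{as }s\to\infty. \tag{4.7}$$

Let $g_{s,j}$ have transform $(\xi-\Omega)^je^{s\xi}\psi(\xi)$. Apply the first inequality of (2.14) repeatedly to $e^{-i\Omega x}g_{s,0}(x)$, to get
$$\|g_{s,j}\|_4\le\varepsilon^j\|g_{s,0}\|_4.$$
Now $e^{st}\Psi(t)$ is the transform of $2\pi\sum c_{jn}\,g_{s,j}\,g_{s,n}$, and
$$\Big\|\sum c_{jn}\,g_{s,j}\,g_{s,n}\Big\|_2\ge\Big(1-\sum_{j+n\ge1}|c_{jn}|\varepsilon^{j+n}\Big)\|g_{s,0}\|_4^2\ge\tfrac12\|g_{s,0}\|_4^2 .$$
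With (4.7), this shows $\|g_{s,0}\|_4=O(e^{(\Omega-\varepsilon/2)s})$. By (4.2), $\hat f$ vanishes to the right of $\Omega-\varepsilon/2$. This contradicts the definition of $\Omega$. □

*Notes.* (i) The converse arguments use $\omega$ only through the first inequality of (2.1b). That inequality becomes an identity if $\omega(h)$ is replaced by the standard deviation of $B(h,x_0)$, with $x_0$ uniform over a period. So (1.5) and (1.6) hold for this smaller quantity too.

(ii) For a single value of $a$, Theorem (1.5) is a sharp necessary condition; it is not claimed to be sufficient. I do not know whether $\omega(h)=O(e^{-c/h})$ forces $f$ to be analytic in a strip.

## References

Blu, T., Unser, M.: Quantitative Fourier analysis of approximation techniques: Part I, interpolators and projectors. IEEE Trans. Signal Process. **47**, 2783–2795 (1999)

DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Berlin: Springer 1993

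Freedman, D., Diaconis, P.: On the histogram as a density estimator: $L_2$ theory. Z. Wahrscheinlichkeitstheorie verw. Gebiete **57**, 453–476 (1981)

Hörmander, L.: The Analysis of Linear Partial Differential Operators, Vol. I. Berlin: Springer 1983

Nikol'skii, S.M.: Approximation of Functions of Several Variables and Imbedding Theorems. Berlin: Springer 1975

Scott, D.W.: Averaged shifted histograms: effective nonparametric density estimators in several dimensions. Ann. Statist. **13**, 1024–1040 (1985)

Scott, D.W.: Multivariate Density Estimation: Theory, Practice, and Visualization. New York: Wiley 1992

Simonoff, J.S.: The anchor position of histograms and frequency polygons: quantitative and qualitative smoothing. Comm. Statist. Simulation Comput. **24**, 691–710 (1995)

Simonoff, J.S., Udina, F.: Measuring the stability of histogram appearance when the anchor position is changed. Comput. Statist. Data Anal. **23**, 335–353 (1997)
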